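# Limits of Radius Calibration in Distributionally Robust Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust Markov decision process (MDP) with a Wasserstein ambiguity set is tractable once its radius is fixed. Chen, Yu and Haskell asked how to calibrate the radius and proposed cross-validation and the bootstrap. We prove worst-case limits on calibration for MDPs with horizon $T$ and total reward in $[0,1]$, whose only unknown is the bias of a coin observed $N$ times. Robust strategies are computed exactly throughout. For every large $N$, it is NP-hard to tell whether some radius scores almost one or every radius scores almost zero. This holds for the true out-of-sample reward, for cross-validation and for the bootstrap. Radius zero loses at most $2\sqrt{T/N}$ in expectation against the best radius. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time rule improves the order $\min\{1,\sqrt{T/N}\}$ for large $N$ polynomial in $T$, even if it knows the bias. We also construct a fixed MDP on which cross-validation over a grid of mesh $N^{-1/2}$, followed by refitting, is inconsistent. Finally, no general trade-off links the out-of-sample mean and standard deviation.

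## 1. Introduction

The transition probabilities of an MDP are usually estimated from data. Robust MDPs [5, 12] guard against estimation error by optimizing over the worst parameters in a set. Distributionally robust MDPs [21] do so over the worst distribution of the parameters. Chen, Yu and Haskell [3] treat a general format of ambiguity sets that includes Wasserstein balls (see also [22]). They show that backward induction yields an optimal strategy, called the $\mathcal S$-robust strategy.

That result takes the radius of the ball as given. In the newsvendor experiment of [3], the mean out-of-sample cost grows with the radius while its standard deviation fluctuates. This differs from the trade-off found for $\phi$-divergences by Gotoh, Kim and Lim [4]. Sections 5 and 6 of [3] therefore ask how to calibrate the radius, and suggest cross-validation and the bootstrap. Both are standard in Wasserstein optimization [10]. Radii that give confidence guarantees are well studied [2, 10, 14], but they need not give the best performance.

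Tuning one scalar is known to be difficult in other settings. The Lasso path can have exponentially many pieces [9], although Gaussian perturbation of the data makes its length polynomial [8]. Bilevel linear programming is NP-hard with one upper-level variable [18]. Closest to our work, Sharma [16] proves hardness for several tuning problems, including NP-completeness of attaining zero validation loss with the Lasso penalty. In these lower bounds the reduction supplies the data. In ours, the data are independent coin tosses drawn after the MDP is fixed, and the gap is almost the whole range of the reward. Hardness results for robust MDPs such as [7, 20] concern solving one non-rectangular model, whereas each of our fixed-radius models is easy.

We work in the setting of the experiment in [3], with a binary demand, general known dynamics and total reward in $[0,1]$. Our contributions are the following.

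1. We show that the $\mathcal S$-robust strategy can evaluate any Boolean circuit on digits carried by the radius, despite sampling noise (Theorem 3.1).
2. For every $\varepsilon>0$ and all large $N$, it is NP-hard to distinguish a best score of $1-\varepsilon$ from one of $\varepsilon$, under each of four calibration criteria (Theorem 4.1). For the true reward, this persists when every state is estimated separately from at least logarithmically many samples (Theorem 4.3).
3. Unless $\mathrm{NP}=\mathrm{RP}$, the best worst-case regret of a polynomial-time calibration rule has order $\min\{1,\sqrt{T/N}\}$, for large $N$ polynomial in $T$. Radius zero attains this order (Theorem 4.2).
4. We give two unconditional examples. On a fixed MDP, $K$-fold cross-validation over a fine grid, followed by refitting, loses almost all reward with limiting probability at least $1-2^{1-K}-\varepsilon$ (Theorem 5.1). Also, the out-of-sample mean and standard deviation can approximate any continuous curves allowed by boundedness of the reward, on any range $[0,\bar\theta]$ of radii with $\bar\theta<1/2$ (Theorem 5.3).

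Section 2 sets up the model and Section 3 gives the circuit construction. Sections 4 and 5 prove the computational and statistical limits, and Section 6 concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. A binomial variable is denoted by $\mathrm{Bin}(L,q)$. The symbol $\Phi$ denotes a 3-CNF formula, and $|\Phi|$ is its length.

## 2. Preliminaries

### 2.1. Data-Driven Distributionally Robust MDPs

We consider finite, undiscounted MDPs with $T$ transitions. Rewards are known and nonnegative, and their sum along any trajectory is at most one. The next state is a known function of the state, the action and a demand $d\in\{0,1\}$. Let $J(\pi,q)$ be the expected total reward of a strategy $\pi$ when the demands are independent Bernoulli variables with mean $q$.

The true mean $p$ is unknown. The observed demands define an empirical distribution on the parameter space $[0,1]$, with mean $x$. As in [3, Section 5], every state receives the same type-1 Wasserstein ball of radius $\theta$ around this distribution. The ground metric is $|q-q'|$. Using the $\ell_1$ distance between probability vectors would only double the radius.

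The Bellman objective is linear in the parameter, so only the means of the distributions in the ball matter [3, 21]. They form the interval
$$[\ell,h]=\big[(x-\theta)_+,\ \min\{x+\theta,1\}\big].$$
Indeed, the mean is 1-Lipschitz in the Wasserstein distance, and moving mass between $0$ and $1$ attains every point of this interval. In the backward induction, nature thus chooses the worst $q\in[\ell,h]$ at each state.

We write $v(s)$ for the resulting value and $\pi(x,\theta)$ for the $\mathcal S$-robust strategy. Ties are broken by a fixed rule that depends only on the interval.

### 2.2. Calibration Criteria

Let $\hat p$ be the mean of $N$ independent demands. We consider four *scores*.

- The out-of-sample reward is $R(\theta)=J(\pi(\hat p,\theta),p)$.
- Its mean over training samples is $\bar R(\theta)=\mathbb E R(\theta)$. This is the quantity plotted in [3].
- For a divisor $K\ge2$ of $N$, the cross-validation score is $\mathrm{CV}(\theta)=\frac1K\sum_k J(\pi(x_k,\theta),q_k)$. Here $q_k$ is the mean of fold $k$ and $x_k$ is the mean of the other folds.
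- The bootstrap score is $\mathbb E[J(\pi(x^*,\theta),\hat p)\mid\hat p]$, where $Nx^*\sim\mathrm{Bin}(N,\hat p)$.

A *calibration rule* is a possibly randomized algorithm that outputs a rational radius $\hat\theta\ge0$. It receives the MDP, the data and even the true $p$. Its *regret* for a score $Q$ is $\mathbb E[\sup_{\theta\ge0}Q(\theta)-Q(\hat\theta)]$.

### 2.3. Building Blocks

Our examples are acyclic and have two kinds of states. At a *choice state* the demand is irrelevant, and the strategy takes the first optimal action. A *chance state* has a single action. Zero-reward states can be inserted so that each state belongs to one stage, as [3] assumes. The actions at the initial state are called *options*.

A *test of length $L$* is a grid of chance states $(i,j)$, recording $j$ ones among $i$ demands. Its exit depends on the final frequency $F=j/L$. We use two facts.

**(T1)** Nature may use a constant $q\in[\ell,h]$. By Hoeffding's inequality, each of the events $F\ge q+\kappa$ and $F\le q-\kappa$ then has probability at most $e^{-2L\kappa^2}$. Whatever nature does, $LF$ lies stochastically between $\mathrm{Bin}(L,\ell)$ and $\mathrm{Bin}(L,h)$.

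**(T2)** If the exit values are nondecreasing in $F$, the lower endpoint is optimal for nature everywhere. Indeed, $v(i,j)$ lies between $v(i+1,j)$ and $v(i+1,j+1)$, so every row is nondecreasing. This also holds if the states have different intervals. The nonincreasing case is symmetric.

## 3. Circuits in the Robust Bellman Recursion

This section builds the MDP behind all our reductions. It combines three known ideas. Dynamic programming can simulate circuits [1, 13]. Iterated folding extracts exponentially many patterns from a scalar, as in [19]. An adversary who slightly biases each of many bits, as in the model of [15], controls their majority. We use the last fact to turn nature into a minimum gate whose accuracy is unaffected by sampling noise.

**Theorem 3.1.** *Let $C$ be a Boolean circuit computing a map $\{0,\dots,M\}\to\{0,\dots,m\}$. In time polynomial in $|C|$, $m$ and $\log M$, one can construct a rational $\Delta\in(0,1]$ and an MDP with entry states $y_0,\dots,y_m$ and a distinguished chance state, with the following property.*

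*Let the distinguished state have interval $[\ell,h]$, and let the endpoints at all other chance states be within $0.02$ of $\ell$ and $h$. Put $i=\lfloor M\ell\rfloor$. Then for each $a\in[m]$:*

1. *If $C(i)\ne a$, then $v(y_a)\le v(y_0)-\Delta$.*
2. *If $C(i)=a$, $M\ell=i+\frac12$, $\ell\le0.3$ and $h\ge0.7$, then $v(y_a)\ge v(y_0)+\Delta$.*

*Proof.* We first design an ideal computation from maxima, minima and additions of constants (Steps 1 and 2). We then realize it in an MDP with rewards of either sign (Step 3) and normalize the rewards (Step 4).

*Step 1.* Choose $n$ with $2^{n-1}\le M<2^n$. Set $f_1=\ell$ and $g_1=2^{n-1}/M$. For $k\le n+2$, define
$$f_{k+1}=\max\{f_k,g_k\}-\frac{2^{n-k-2}}M,\qquad g_{k+1}=\min\{f_k,g_k\}+\frac{2^{n-k-2}}M .$$
The midpoint $c=(f_k+g_k)/2$ does not depend on $k$. The differences $\delta_k=M(f_k-g_k)$ satisfy
$$\delta_1=M\ell-2^{n-1},\qquad \delta_{k+1}=|\delta_k|-2^{n-k-1},\qquad|\delta_k|\le2^{n-k}.$$

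At $M\ell=i+\frac12$, the numbers $\delta_1,\dots,\delta_n$ belong to $\mathbb Z+\frac12$. Let $\sigma_1,\dots,\sigma_n$ be their signs. These signs determine $i$ in polynomial time, because $\delta_n=\sigma_n/2$ and $\delta_k=\sigma_k(\delta_{k+1}+2^{n-k-1})$. Each $\delta_k$ is 1-Lipschitz in $M\ell$. Hence $\sigma_k\delta_k\ge0$ for $k\le n$ on the whole cell $i\le M\ell\le i+1$.

*Step 2.* By De Morgan's laws, the predicate $C(i)=a$ has a polynomial-size AND/OR circuit in the literals "$\sigma_k=1$" and "$\sigma_k=-1$". Replace these literals by $f_k$ and $g_k$, OR by a maximum, and AND by a minimum. Call the output $y_a$.

By induction, true gates have value at least $c$ and false gates have value at most $c$. At the center of the cell, true gates have value at least $c+1/(4M)$. Since $|\delta_{n+3}|\le1/8$, the reference value $y'_0=f_{n+3}+1/(8M)$ satisfies
$$c+\frac1{16M}\le y_0'\le c+\frac3{16M}.$$
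So both claims hold for the ideal computation, with reference $y_0'$ and margin $1/(16M)$.

*Step 3.* The distinguished state pays the demand $d$, so its value is $\ell$. Constants become rewards and maxima become choice states. A minimum becomes a test of length $L$, which exits to its first argument if $F>1/2$ and to its second otherwise. Every total reward, and hence every value, lies in $[-2,2]$.

Suppose that $\ell<0.4$ and $h>0.6$. Then all intervals contain $[0.42,0.58]$. By (T1), each test computes its minimum with error at most $4e^{-L/80}$. All three operations are nonexpansive, so these errors at most add. A polynomial $L$ makes their sum at most $1/(64M)$.

To cover the other intervals, add two chance states paying $160(d-0.35)$ and $160(0.65-d)$. Let $y_0$ choose among these two states and $y_0'$. If $\ell\ge0.4$ or $h\le0.6$, then $v(y_0)\ge4.8$, which gives the first claim. If $\ell\le0.3$ and $h\ge0.7$, both new states have value at most $-4.8$, so $v(y_0)=v(y_0')$. In all cases $v(y_0)\ge v(y'_0)$. Both claims follow with margin $1/(32M)$.

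*Step 4.* Pad all paths from the entry states to a common length $H$. Replace each reward $r$ by $(r+104)/(208H)$. Rewards are now nonnegative and total at most one. All entry values undergo the same increasing affine map, so we can take $\Delta=1/(32\cdot208HM)$. ∎

We call this MDP the *selector* of $C$. It will be used with all its rewards multiplied by a small number $\eta$.

A radius can send it a message as follows. Suppose that training means are multiples of $1/N'$, with $N'\ge20$. Put $M=N'2^k$ and $j_0=\lceil0.35N'\rceil$. For $w\in\{0,\dots,2^k-1\}$, let
$$\theta_w=\frac{j_0-(w+\frac12)2^{-k}}{N'}\in[0.3,0.4].$$
For every training mean $x=S'/N'\in[0.4,0.6]$, this radius gives
$$\ell\le0.3,\qquad h\ge0.7,\qquad M\ell=(S'-j_0)2^k+w+\tfrac12. \tag{3.1}$$
The circuit can therefore read both $w$ and the training count $S'$.

## 4. Computational Limits

We first show that none of the four scores can be maximized efficiently, even very crudely.

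**Theorem 4.1.** *For every $\varepsilon\in(0,1/4)$ there is $N_0$ with the following property. Fix $N\ge N_0$ and any score $Q$ of Section 2.2, and let $p=1/2$. From $\Phi$ one can construct, in time polynomial in $|\Phi|$ and $N$, an MDP such that*
$$\mathbb E\sup_{\theta\ge0}Q(\theta)\ \begin{cases}\ge1-\varepsilon&\text{if $\Phi$ is satisfiable,}\\ \le\varepsilon&\text{otherwise.}\end{cases}$$
*Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time rule has regret at most $1-3\varepsilon$ on all these MDPs.*

*Proof.* We give the construction (Step 1), then bound the score from below (Step 2) and from above (Step 3).

*Step 1.* Each score is an average of terms $J(\pi(x,\theta),q)$. Here $x=S'/N'$, with $N'=N-N/K$ for cross-validation and $N'=N$ otherwise. The parameter $q$ is determined by $S'$ and the total count $S=N\hat p$. It equals $1/2$ for $R$ and $\bar R$, $K(S-S')/N$ for cross-validation, and $S/N$ for the bootstrap.

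Fix a small rational $\eta>0$ and put $m=\lceil\sqrt N/\eta\rceil$. A message consists of a truth assignment and a count $S$. The circuit $C$ decodes its input by (3.1) and computes $q$. If the assignment satisfies $\Phi$ and $q\in[0,1]$, it outputs some $a\in[m]$ with $|q-a/m|\le1/m$. Otherwise it outputs $0$.

Take the selector of $C$, scaled by $\eta$, and let $v(y_a)$ denote its unscaled values. Option $0$ enters $y_0$. Option $a\in[m]$ runs a test of length $L$. It pays $1$ if $|F-a/m|\le2/m$ and enters $y_a$ otherwise. Choose a polynomial $L$ such that $\xi=2e^{-2L/m^2}<\eta\Delta$.

The value $V_a$ of option $a$ is at least $\eta v(y_a)$, with equality for $a=0$. By (T1),
$$V_a\le\eta v(y_a)+\xi\quad\text{if some point of $[\ell,h]$ is at least $3/m$ away from $a/m$.} \tag{4.1}$$

*Step 2.* Suppose that $\Phi$ is satisfiable. Let $w$ contain a satisfying assignment and the observed count $S$. For $R$ and $\bar R$ the count is unused and can be set to zero.

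If $x\in[0.4,0.6]$, the interval at radius $\theta_w$ contains $[0.3,0.7]$. For $m\ge15$, (4.1) then applies to all options. By Theorem 3.1, the option named by $C$ is the unique best one, and it earns at least $1-\xi$ under $q$. Chebyshev's inequality gives $\mathbb P[x\notin[0.4,0.6]]=O(1/N)$. Thus $\mathbb EQ(\theta_w)\ge1-\eta-O(1/N)$.

*Step 3.* Call $\theta$ *revealing* if $C(\lfloor M(x-\theta)_+\rfloor)\ne0$ for some $x\in\{0,1/N',\dots,1\}$. A revealing radius yields a satisfying assignment in polynomial time.

Suppose that $\theta$ is not revealing. By (4.1) and Theorem 3.1, an option $a\ge1$ can be chosen only if $|x-a/m|<3/m$. Hence every term with $|x-q|\ge6/m$ is at most $\eta+\xi$. It follows that $Q(\theta)\le2\eta+Z$, where $Z$ is the total weight of the terms with $|x-q|<6/m$. Note that $Z$ does not depend on $\theta$.

Given $q$, the count $S'$ is binomial with $N'\ge N/2$ trials. Its parameter lies in $[0.4,0.6]$, except with probability $O(1/N)$ in the bootstrap case. Its atoms are then $O(N^{-1/2})$, so
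$$\mathbb EZ=O(\sqrt N/m+N^{-1/2})=O(\eta+N^{-1/2}).$$
All implied constants are absolute. For small $\eta$ and large $N_0$, we obtain $\mathbb E[2\eta+Z]\le\varepsilon$ and both displayed bounds.

Finally, on a satisfiable instance, a rule with regret at most $1-3\varepsilon$ has expected score at least $2\varepsilon$. It therefore outputs a revealing radius with probability at least $\varepsilon$. Running it on simulated data places 3-SAT in RP. ∎

The horizon in this construction exceeds the sample size. The next theorem shows that a constant gap requires $T=\Omega(N)$, and determines the order of the gap for shorter horizons.

**Theorem 4.2.** *Consider regret for the out-of-sample reward $R$.*

1. *The rule $\hat\theta=0$ has regret at most $\min\{1,2\sqrt{T/N}\}$ for every MDP of Section 2.1 and every $p$.*
2. *There are absolute constants $c,N_0>0$ with the following property. Let $N(T)\ge N_0$ be polynomially bounded and computable in time polynomial in $T$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time rule has regret at most $c\min\{1,\sqrt{T/N}\}$ on all instances with $N=N(T)$.*

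*Proof.* For the first part, we may assume $0<p<1$, since otherwise $\hat p=p$. The quantity $J(\pi,q)$ is the expectation of a $[0,1]$-valued function of $T$ demands. Bound total variation by the Hellinger distance, whose square is subadditive over products and at most the $\chi^2$-divergence. This gives
$$\sup_\pi|J(\pi,\hat p)-J(\pi,p)|\le\sqrt{\frac{T(\hat p-p)^2}{p(1-p)}}. \tag{4.2}$$
The right side has mean at most $\sqrt{T/N}$. The strategy $\pi(\hat p,0)$ is optimal under $\hat p$, so under $p$ it loses at most twice the right side against any strategy.

For the second part, use (3.1) with $N'=N$ and let messages be truth assignments. The circuit outputs $1$ if the message satisfies $\Phi$ and $0$ otherwise. Take $T$ to be a large polynomial in $|\Phi|$ and choose an odd $L\in[T/3,T/2]$. Define
$$\beta(q)=\mathbb P[\mathrm{Bin}(L,q)>L/2],\qquad p=\frac12+\frac1{2\lceil\sqrt N\rceil},\qquad D=2\beta(p)-1 .$$
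The derivative $\beta'(q)=L\binom{L-1}{(L-1)/2}(q(1-q))^{(L-1)/2}$ is $\Omega(\sqrt L)$ when $|q-\frac12|\le1/(2\sqrt L)$. Hence $D=\Omega(\min\{1,\sqrt{T/N}\})$.

Scale the selector by $\eta=D/2$. There are two options, and each runs a test of length $L$. Option $1$ pays $1$ if $F>1/2$ and otherwise enters $y_1$. Option $0$ pays $1$ if $F<1/2$ and otherwise enters $y_0$.

The selector's horizon and $\log(1/(\eta\Delta))$ are polynomial in $|\Phi|$ and $\log T$. So for our choice of $T$, the MDP can be padded to horizon $T$, and $e^{-0.08L}<\eta\Delta$. By (T2),
$$V_1=\beta(\ell)+(1-\beta(\ell))\eta v(y_1),\qquad V_0=\beta(1-h)+(1-\beta(1-h))\eta v(y_0).$$

By the central limit theorem, the event $E=\{0.4\le\hat p\le1/2\}$ has probability at least $0.1$ for large $N$. On $E$ we have $\ell\le1-h$ and $\beta(\ell)<1$. Every non-revealing radius therefore selects option $0$ and earns at most $1-\beta(p)+\eta=\beta(p)-D/2$.

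Now let $w$ satisfy $\Phi$. On $E$, at radius $\theta_w$, both $\beta(\ell)$ and $\beta(1-h)$ are at most $e^{-0.08L}$. This radius selects option $1$ and earns at least $\beta(p)$. A rule with regret at most $D/40$ must thus output a revealing radius with probability at least $0.05$. This places 3-SAT in RP. ∎

The hardness does not depend on all states sharing one estimate. Suppose now that each chance state has its own parameter, its own $N$ independent observations, and its own Wasserstein ball over the transition probabilities to its two successors. Only the radius is common. Let $R(\theta)$ again be the true reward of the resulting strategy.

**Theorem 4.3.** *In this model, with all true parameters equal to $1/2$, the conclusions of Theorem 4.1 hold for $Q=R$ whenever $N\ge C_\varepsilon\log(2+|\Phi|)$ and $N$ is polynomial in $|\Phi|$. Here $C_\varepsilon$ depends only on $\varepsilon$.*

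*Proof.* Let $\Phi$ have $k$ variables. Put $M=20\cdot2^k$, and let $C(i)\in\{0,1\}$ indicate whether $i\bmod2^k$ satisfies $\Phi$. Scale the selector by a small $\eta$. Its size does not depend on $N$. So with probability at least $1-\eta$, all its sample means are within $0.01$ of $1/2$, and Theorem 3.1 applies at every radius. Call $\theta$ revealing if $C(\lfloor M\ell\rfloor)=1$ at the distinguished state.

Let $\kappa=1/(30\lceil\sqrt N\rceil)$ and choose $L$ with $\xi=e^{-2L\kappa^2}\le\eta^2\Delta/2$. There are three options.

- Option $0$ enters $y_0$.
- Option $1$ runs a test of length $L$. It pays $1-\eta$ if $F\ge\frac12-\kappa$ and otherwise enters $y_1$.
- Option $2$ runs a test of length $L$ in which each grid point offers a choice between two chance states of its own. It pays $1$ if $F\ge\frac12+\kappa$ and $0$ otherwise.

Their true rewards are at most $\eta$, at least $1-2\eta$, and at most $\eta$, respectively. Option $2$ exploits the optimizer's curse [17].

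Let $x,x'$ be independent sample means. By the argument for (T2), the robust probability of a one at a grid point is distributed as $(x-\theta)_+$ in option $1$, and as $(\max\{x,x'\}-\theta)_+$ in option $2$. These probabilities are independent across grid points, and a path visits each point at most once. Averaged over the data, each test is therefore a binomial experiment with the corresponding mean.

The variable $2N(x-x')$ is a sum of $2N$ independent signs. Its second and fourth moments give $1/\sqrt{6N}\le\mathbb E|x-x'|\le1/\sqrt{2N}$. Hence $\frac12+6\kappa\le\mathbb E\max\{x,x'\}\le0.7$ for $N\ge4$. Using also $\mathbb P[x\ge\frac12]\ge\frac12$ and $(y-0.3)_+\le0.7y$ on $[0,1]$, we get
$$\mathbb E(\max\{x,x'\}-4\kappa)_+\ge\tfrac12+2\kappa,\qquad \mathbb E(x-4\kappa)_+\le\tfrac12-2\kappa,\qquad \mathbb E(\max\{x,x'\}-0.3)_+\le\tfrac12 .$$
Apply the inequalities of Hoeffding and Markov, and note that robust acceptance probabilities are nonincreasing in $\theta$. With probability at least $1-3\eta$, all of the following hold:

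- $V_2\ge1-\eta\Delta/2$ for $\theta\le4\kappa$;
- $V_1\le\eta v(y_1)+\eta\Delta/2$ for $\theta\ge4\kappa$;
- $V_2\le\eta\Delta/2$ for $\theta\ge0.3$.

By the first two, only a revealing radius can select option $1$.

If $\Phi$ is satisfiable, some $\theta\in[0.3,0.4]$ puts $M\ell$ at the center of a cell with $C=1$. At this radius $V_1\ge V_0+\eta\Delta>V_2$, so option $1$ is selected. Take $\eta\le\varepsilon/6$ and conclude as in Theorem 4.1. ∎

**Remark 4.4.** These reductions use exponentially small differences between robust values, so they concern exactly computed strategies. Some fine scale is unavoidable. For MDPs made of choice and chance states, backward induction shows that action values are $T$-Lipschitz in $\theta$. A polynomial grid therefore finds every strategy whose actions win by an inverse-polynomial margin at some radius.

## 5. Statistical Limits

The results of this section need neither complexity assumptions nor exponentially fine radii.

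### 5.1. Inconsistency of Cross-Validation

A common procedure maximizes $\mathrm{CV}$ and then solves the model on all the data at the selected radius. It is known that cross-validation can overfit a large candidate set [11], and that its guarantees rely on stability [6]. We show that the Wasserstein radius alone can make the procedure fail on a fixed MDP as $N\to\infty$.

**Theorem 5.1.** *Fix $K\ge2$ and $\varepsilon\in(0,1/2)$, and let $p=1/2$. There is an MDP, independent of $N$, with the following property. Let $\Theta_N\subseteq[0,\infty)$ come within $N^{-1/2}$ of every point of $[0,1/2]$. For all large multiples $N$ of $K$, with probability at least $1-2^{1-K}-\varepsilon$,*
$$R(0)\ge1-\varepsilon,\qquad\text{while}\qquad R(\hat\theta)\le\varepsilon\ \text{ for every }\hat\theta\in\arg\max_{\Theta_N}\mathrm{CV}.$$

*Proof.* We build a finite list of patterns of fold means (Step 1) and an MDP in which the radius selects a pattern (Step 2). Cross-validation prefers a radius that fits all folds (Step 3). We locate these radii (Step 4) and show that each fails on the full sample (Step 5).

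*Step 1.* Put $e_k=\sqrt N(q_k-\frac12)$, $z_k=\sqrt N(x_k-\frac12)$ and $z_0=\sqrt N(\hat p-\frac12)$. Each $z_k$ is an average of entries of $e$. Let $\Omega$ be the set of $e\in\mathbb R^K$ with entries of both signs such that all $|e_k|$, all $|z_k|$ and all $|z_j-z_k|$ with $0\le j<k\le K$ lie in $[1/B,B]$.

These linear forms in $e$ are nonzero. By the central limit theorem, we can fix $B\ge2$ such that $\mathbb P[e\in\Omega]\ge1-2^{1-K}-\varepsilon$ for large $N$. From now on assume $e\in\Omega$.

Let $\omega=1/(20B^3)$ and $\Lambda=40B^4$. Take an $\omega$-net $e^1,\dots,e^n$ of $\Omega$ in the maximum norm, with associated vectors $z^1,\dots,z^n$. For $j\in[n]$ and $k\in[K]$, define the *window*
$$\{u:\ |\Lambda^ju-z^j_k|\le3\omega\}.$$
Its *enlargement* has $4\omega$ in place of $3\omega$. On an enlargement, $\Lambda^j|u|\in[1/(2B),2B]$. The enlargements are pairwise disjoint and lie in $[-\frac12,\frac12]$.

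Let $\nu=\omega\Lambda^{-n}/2$. Choose a finite $\nu$-dense set $U\subset[-1,1]$ of rationals with distinct absolute values. Give $u\in U$ the label $s(u)=\operatorname{sign}e^j_k$ if it lies in window $(j,k)$, and the label $0$ otherwise.

*Step 2.* For $|\lambda|,|\mu|\le1$, let $G(\lambda,\mu)$ observe two demands. On the outcomes $11,10,00,01$ it pays, respectively,
$$(0.8,\,0.6,\,0.4,\,0.2)+\tfrac{\lambda}{40}(0,1,-1,0)+\tfrac{\mu}{40}(-2,1,1,0).$$
These payoffs are strictly decreasing. Nature therefore uses $\ell$ for the first demand, $\ell$ after a one, and $h$ after a zero. The value is $G_0+(\lambda X+\mu Y)/40$, where $G_0$ does not depend on $(\lambda,\mu)$ and
$$X=(1-\ell)(\ell+h-1),\qquad Y=2\ell(1-2\ell)-X .$$

Let $\eta=\varepsilon/2$. There is one option for each $u\in U$. If $s(u)=0$, it enters $\eta G(u,-u^2/2)$. Otherwise it first observes $L$ demands. If at least two are ones, it pays $1-\eta$ and enters $\eta G(s(u),0)$. If not, it enters $\eta G(u,-u^2/2)$.

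Write $\alpha(q)=\mathbb P[\mathrm{Bin}(L,q)\ge2]$, $A=40(1-\eta)/\eta$ and $Z_u=uX-u^2Y/2$. By (T2), option $u$ has value $\eta(G_0+W_u/40)$, where
$$W_u=\begin{cases}Z_u,&s(u)=0,\\ \alpha(\ell)\,(A+s(u)X)+(1-\alpha(\ell))Z_u,&s(u)\neq0.\end{cases} \tag{5.1}$$
Setting $\ell=h=q$ gives its expected reward under $q$. We take $L$ large enough that $1-\alpha(\frac12)\le\min\{\eta,1/(10KB^2)\}$ and that Step 4(a) holds. The constants implied below may depend on this fixed MDP.

At radius zero and for large $N$, the term $\alpha A$ forces a nonzero label. Thus $R(0)\ge(1-\eta)^2\ge1-\varepsilon$. An option with label zero earns at most $\eta$.

*Step 3.* Call a radius *perfect* if each fold $k$ selects an option with label $\operatorname{sign}e_k$. At $\ell=h=q_k$, we have $X=e_k/\sqrt N+O(1/N)$ and $|Z_u|\le3B/\sqrt N$ for large $N$.

Sum (5.1) over the folds. The terms $(1-\alpha)Z_u$ contribute at most $(0.3+o(1))/(B\sqrt N)$ in absolute value. A wrong nonzero label costs at least $(1.8-o(1))/(B\sqrt N)$, and a zero label costs a positive constant. Every perfect radius therefore has a higher $\mathrm{CV}$ score than every imperfect one.

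*Step 4.* Put $\tau=\sqrt N(\frac12-\theta)$. For a training mean $x=\frac12+z/\sqrt N$ with $|z|\le B$,
$$\ell=\frac{(\tau+z)_+}{\sqrt N},\qquad 1-h=\frac{(\tau-z)_+}{\sqrt N},\qquad|X|\le\frac{2B}{\sqrt N}.$$
We distinguish three ranges, using a large constant $\Gamma\ge\Lambda^n+1$.

(a) Suppose $\theta\le0.2$. If $s(u)=1$ and $s(u')=-1$, then
$$\frac{W_u-W_{u'}}{\alpha(\ell)}=2X+\frac{1-\alpha(\ell)}{\alpha(\ell)}(Z_u-Z_{u'}).$$
For $|x-\frac12|\le0.01$, we have $\partial X/\partial x\ge0.96$. The functions $Z_u$ and their derivatives are bounded by absolute constants. The ratio $(1-\alpha)/\alpha$ and its derivative tend to zero uniformly on $[0.29,0.51]$ as $L\to\infty$. So for large $L$, the displayed expression is strictly increasing in $x$.

Choose folds with $e_j>0>e_k$. Then $x_j<x_k$. A perfect radius would make such an expression nonnegative at $x_j$ and nonpositive at $x_k$, which is impossible.

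(b) Suppose $\theta>0.2$ and $\tau>\Gamma$. Then $(\Gamma-B)/\sqrt N\le\ell\le0.31$, so $Y\ge0.76\ell-|X|>0$. Let $u_*$ have the smallest absolute value among the points with nonzero label. Every other such point satisfies
$$W_{u_*}-W_u\ge\tfrac12(1-\alpha(0.31))(u^2-u_*^2)Y-2|X|>0$$
if $\Gamma$ is large enough. Each fold then selects $u_*$ or a zero label, so the radius is not perfect.

(c) Suppose $\tau\le\Gamma$. Then $g=\ell+1-h=O(N^{-1/2})$. We have $X=\ell+h-1+O(g^2)$, $Y=g+O(g^2)$ and $\alpha(\ell)=O(g^2)$. If $g>0$, it follows that
$$\frac{W_u}{g}=u\rho-\frac{u^2}2+O(N^{-1/2}),\qquad\rho=\frac{\ell+h-1}{g}\in[-1,1].$$
For large $N$, the selected $u$ is therefore within $2\nu$ of $\rho$.

If $\tau>|z|$, then $\rho=z/\tau$. Otherwise, either $\rho=\pm1$ and the label is zero, or the interval is $[0,1]$. All folds with interval $[0,1]$ select the same option. Hence no radius with $\tau\le0$ is perfect.

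*Step 5.* Choose $j$ with $\|e-e^j\|_\infty\le\omega$, and a radius in $\Theta_N$ with $|\tau-\Lambda^j|\le1$. By Step 4(c), the option $u$ selected in fold $k$ satisfies
$$|\Lambda^ju-z^j_k|\le2\nu\Lambda^j+\frac B{\Lambda-1}+\omega\le3\omega .$$
Its label is $\operatorname{sign}e_k^j=\operatorname{sign}e_k$, so this radius is perfect. By Steps 3 and 4, every maximizer $\hat\theta$ is perfect and has $0<\tau\le\Gamma$.

Suppose that the full sample also selects a nonzero label at $\hat\theta$. Then all $K+1$ numbers $z_0/\tau,\dots,z_K/\tau$ lie in enlarged windows. Their absolute values differ by factors of at most $B^2$. Enlargements with different indices $j$ differ by a factor of at least $\Lambda/(4B^2)>B^2$. So all these windows have the same index $j$.

It follows that $1/\tau\ge\Lambda^{-j}/(2B^2)$. The $K+1$ numbers are then at least $\Lambda^{-j}/(2B^3)=10\omega\Lambda^{-j}$ apart. But index $j$ has only $K$ enlarged windows, each of length $8\omega\Lambda^{-j}$. This is a contradiction, so the label is zero and $R(\hat\theta)\le\eta$. ∎

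**Remark 5.2.** The failure comes from refitting. Suppose one selects the radius on a single held-out fold, with zero among the candidates, and deploys the strategy that was validated. By (4.2), its expected loss against the optimal strategy is $O(\sqrt{KT/N})$.

### 5.2. Mean and Standard Deviation

We finally return to the missing trade-off observed in [3]. The result of [4] is asymptotic and concerns smooth problems. Over MDPs that may depend on the sample size, boundedness of the reward is the only restriction.

**Theorem 5.3.** *Let $p=1/2$, let $0<\bar\theta<1/2$, and let $\mu,\sigma:[0,\bar\theta]\to[0,1]$ be continuous. The following are equivalent.*

1. *We have $\sigma^2\le\mu(1-\mu)$ on $[0,\bar\theta]$.*
2. *For every $\varepsilon>0$ and all large $N$, there is an MDP for which the mean and standard deviation of $R(\theta)$ are within $\varepsilon$ of $\mu(\theta)$ and $\sigma(\theta)$ for all $\theta\in[0,\bar\theta]$.*

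*Proof.* The inequality is necessary because $R^2\le R$.

For sufficiency, a small affine contraction lets us assume $0<\mu<1$. Extend $\mu$ and $\sigma$ as constants beyond $\bar\theta$. Let $\Psi$ be the distribution function of $\hat p$, and define
$$\lambda=\frac{\sigma}{\sqrt{\mu(1-\mu)}},\qquad g(x,t)=(1-\lambda(t))\mu(t)+\lambda(t)\mathbf 1\{\Psi(x)\le\mu(t)\}.$$
As $N\to\infty$, the law of $\Psi(\hat p)$ tends to the uniform law. So the mean and standard deviation of $g(\hat p,t)$ tend to $\mu(t)$ and $\sigma(t)$, uniformly in $t$.

Fix a small $\eta>0$, put $\kappa=1/(10N)$, and choose $L$ with $\xi=2e^{-2L\kappa^2}<\eta\kappa/2$. There is an option $(x',t')$ for each $x'\in\{0,1/N,\dots,1\}$ and each multiple $t'$ of $\kappa$ in $[0,\bar\theta+\kappa]$. It runs a test of length $L$ and pays

- $\max\{g(x',t'),\eta\}$ if $|F-\frac12|\le\kappa$;
- otherwise, $\eta(1-t')$ if $|F-x'|\le t'+\kappa$;
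- otherwise, $0$.

With probability tending to one, $x=\hat p$ satisfies $5\kappa\le|x-\frac12|\le\frac12-\bar\theta$. Assume this, fix $\theta\le\bar\theta$, and let $t=\kappa\lceil\theta/\kappa\rceil$. By (T1), option $(x,t)$ has value at least $\eta(1-t)-\xi$.

Let $(x',t')$ be the selected option. Nature may use $q=x$, so the value of this option is at most $\eta(1-t')+\xi$. Hence $t'\le t$.

Moreover, every $q\in[\ell,h]$ with $|q-\frac12|\ge2\kappa$ satisfies $|q-x'|<t'+2\kappa$. Otherwise nature could reduce the value to at most $\xi$. Such points $q$ exist within $4\kappa$ of both endpoints of the interval. Thus
$$|x'-x|\le t'-\theta+6\kappa<7\kappa .$$
This gives $x'=x$ and $|t'-\theta|\le6\kappa$.

Consequently $|R(\theta)-g(\hat p,t')|\le\eta+\xi$. By uniform continuity, $g(\hat p,t')-g(\hat p,\theta)=o(1)$ unless $\Psi(\hat p)$ lies within $o(1)$ of $\mu(\theta)$. That event has probability $o(1)$, uniformly in $\theta$. So $R(\theta)$ is within $\eta+o(1)$ of $g(\hat p,\theta)$ in $L^2$, uniformly in $\theta$, and the claim follows. ∎

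## 6. Conclusion

The tractability proved in [3] for a fixed Wasserstein radius does not extend to choosing the radius, even when one Bernoulli parameter is the only unknown. Unless $\mathrm{NP}=\mathrm{RP}$, efficient calibration cannot improve the worst-case order of regret attained by the sample average approach. Cross-validation with refitting can be inconsistent, and no general mean–standard deviation trade-off is available to guide the choice.

Our examples use specially designed dynamics and rewards, so they show that positive results on calibration need further structure. Whether convex inventory costs, as in the newsvendor model of [3], supply enough structure remains open.
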